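# Two Primitives Determine a Binary Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $f$-divergence between $P$ and $Q$ is a weighted integral of primitives, one for each prior, and no finite set of primitives determines the others. We ask how many are needed if each may also be applied to the products $(P^a\times Q^b,\,Q^a\times P^b)$, the first mixed instance of which yields the area under the ROC curve. The answer is exactly two. The Bayes errors of these products, at any two priors that are neither equal nor complementary, determine the ROC curve of an arbitrary experiment. One prior determines it up to a single real parameter, the lattice span of the log-likelihood ratio (and, at the uniform prior, up to exchanging $P$ and $Q$). The span ambiguity occurs at every prior, but never between experiments on finite sets. We classify the experiments that variational divergence cannot tell apart and find the $f$-divergences on which they must agree. Finally we show that Jensen–Shannon divergence, unlike any primitive, determines the experiment by itself up to exchanging $P$ and $Q$.

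## 1. Introduction

A binary experiment is a pair of distributions $(P,Q)$ on a common space. Its Bayes errors at all priors carry the same information as its ROC curve, or as the collection of all its $f$-divergences. This paper examines how far the freedom to vary the prior can be replaced by the freedom to take more observations.

### 1.1 Motivation

Reid and Williamson (2009) organise the theory of binary experiments around the representation
$$
\mathbb I_f(P,Q)=\int_0^1\Delta\underline{\mathbb L}(c,P,Q)\,\gamma(dc),\qquad 
\Delta\underline{\mathbb L}(c,P,Q)=c\wedge(1-c)-\underline{\mathbb L}(c,P,Q).\tag{1}
$$
Here $\underline{\mathbb L}(c,P,Q)$ is the Bayes error at prior $c$, the statistical informations $\Delta\underline{\mathbb L}(c,\cdot,\cdot)$ are the *primitives*, and $\gamma$ is the *weight* of $f$. Finitely many primitives can only bound the others, which is the subject of their generalised Pinsker inequalities.

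They also observe (Section 6.1) that the maximal area under the ROC curve is not an $f$-divergence, although by a result of Torgersen it is a variational divergence between products. In our normalisation,
$$\mathrm{AUC}=\tfrac12+\tfrac14V(P\times Q,\,Q\times P).$$
Thus one primitive, applied to a product, yields a quantity that no mixture of primitives yields on a single observation. How much more can it yield?

Suppose two sources emit $P$ and $Q$, and we do not know which is which. Taking $a$ observations from the first and $b$ from the second gives the experiment
$$(P^a\times Q^b,\;Q^a\times P^b),\qquad a,b\ge0.$$
We call the array of values of a divergence on these experiments its *table*. The table of the primitive at $c$ is the *$c$-table*. Our question is: **how many primitives are needed for their tables to determine the experiment?**

### 1.2 Novelty and Significance

The main results are as follows. Unless stated otherwise they make no assumption on $P$ and $Q$.

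1. The tables at a set of priors determine every experiment if and only if the set is not contained in any $\{c,1-c\}$ (Theorems 5 and 7).
2. One table, together with the lattice span of the log-likelihood ratio, determines the experiment up to exchanging $P$ and $Q$. This holds for every primitive and many other divergences (Theorem 3). For primitives the span is not needed among experiments on finite sets (Theorem 6).
3. We characterise the experiments with equal variational tables (Theorem 8). The only $f$-divergences on which all such pairs agree are combinations of the variational and squared Hellinger divergences (Theorem 10).
4. The Jensen–Shannon table alone determines the experiment up to exchanging $P$ and $Q$ (Theorem 11).

For symmetric experiments the table depends only on $a+b$, so these are statements about ordinary repeated sampling. For instance, a binary-input symmetric channel is identified among such channels by the mutual informations of its repetition codes, but not always by their error probabilities.

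### 1.3 Background

For (1) see Österreicher and Vajda (1993) and Liese and Vajda (2006). Sharp bounds implied by finitely many single-observation divergences were obtained by Guntuboyina et al. (2014). The Hellinger transform, our starting point, is classical (Torgersen, 1991).

Work on products mostly goes in the forward direction. Chernoff (1952) found the exponent of the Bayes error, and Avital et al. (2026) evaluate the variational divergence of products up to constants. Cruz et al. (2026) classify the divergences that tensorise. These lie at the opposite extreme from ours, since their tables are functions of two numbers.

Two inverse problems for random walks are closer. Kwaśnicki (2020) proved that a walk which can step upwards is determined by the laws of the positive parts of all its partial sums. In our language this uses repeated observations at a whole interval of priors. We use two priors, but also the mixed products. Section 7 discusses when these can be dropped.

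The closest precursor is Braverman et al. (1995), on Klebanov's question of whether the numbers $\mathbb E|S_n|$ determine a walk. They showed that the normal law is so determined among symmetric laws, whereas the two-sided exponential law shares its sequence with the sum of two random signs. We adapt two of their ideas: passing to the measure induced by a characteristic function, and a tangent substitution. The "if" half of Theorem 8 and the example after it are counterparts of their construction. To our knowledge the converse, and the results on other priors and divergences, are new.

### 1.4 Outline

Section 2 represents a table as the moments of a measure in the plane. Section 3 extracts from that measure a local change of variable between any two experiments with the same table. Sections 4, 5 and 6 analyse this change of variable for general primitives, variational divergence and Jensen–Shannon divergence. Section 7 treats repeated observations alone. The three longer proofs are in Appendix A.

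### 1.5 Notational Conventions

Priors are written $c\in(0,1)$, so that $\pi$ keeps its usual meaning, and $\theta(c):=\frac12\ln\frac c{1-c}$. If $p,q$ are densities with respect to $M$, then
$$\underline{\mathbb L}(c,P,Q)=\int cp\wedge(1-c)q\,dM,\quad V=\int|p-q|\,dM,\quad \mathrm{Hel}^2=\int(\sqrt p-\sqrt q)^2dM.$$
Experiments are *equivalent* if their Bayes errors agree at all priors, and "determined" means determined up to equivalence. The *reversal* of $(P,Q)$ is $(Q,P)$. An experiment equivalent to its reversal is *symmetric*. Objects belonging to a second experiment carry a tilde. The even and odd parts of a function are $g^\pm(s):=\frac12(g(s)\pm g(-s))$.

## 2. Product Experiments and their Representations

### 2.1 The Hellinger Transform

Let $\nu$ be the image of $\sqrt{pq}\,dM$ under $y=\frac12\ln(p/q)$. The *Hellinger transform* is
$$H(s):=\int e^{sy}\,\nu(dy),\qquad|\operatorname{Re}s|\le1.$$
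It is bounded by 1 and holomorphic inside the strip. Taking products of experiments multiplies transforms, and reversal replaces $s$ by $-s$.

Every measure $\nu$ with $H(\pm1)\le1$ arises: take $e^y\nu$ and $e^{-y}\nu$ and place their missing masses at two separate points. The distributions are mutually absolutely continuous exactly when $H(\pm1)=1$.

Directly from the definitions,
$$\underline{\mathbb L}(c,P,Q)=\sqrt{c(1-c)}\int e^{-|y+\theta(c)|}\,\nu(dy).\tag{2}$$
The Fourier transform of $e^{-|y|}$ has no zeros, so experiments are equivalent if and only if $H=\tilde H$.

### 2.2 Tables as Moments

Call a non-zero weight $\gamma$ *light* if $\int(c(1-c))^{(1-\epsilon)/2}\gamma(dc)<\infty$ for some $\epsilon\in(0,1)$. Primitives are light. So is every weight $(c(1-c))^{-\beta}dc$ with $\beta<3/2$, which covers Jensen–Shannon divergence and triangular discrimination. The endpoint $\beta=3/2$ is Hellinger divergence, whose table depends only on $H(0)$.

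For a light weight define
$$
\ell(y):=\int\sqrt{c(1-c)}\,e^{-|y+\theta(c)|}\gamma(dc),\qquad 
k(s):=\frac1{\pi(1-s^2)}\int\sqrt{c(1-c)}\,e^{s\theta(c)}\gamma(dc).
$$
Then $0<\ell(y)\le Ce^{-\epsilon|y|}$. On the strip $|\operatorname{Re}s|<\epsilon$ the function $k$ is holomorphic and $|k(s)|\le C/(1+|s|^2)$.

**Lemma 1.** *For a light weight, entry $(a,b)$ of the table equals*
$$\ell(0)-\int_{\mathbb R}H(it)^a\,\overline{H(it)}^{\,b}\,k(it)\,dt.\tag{3}$$
*Two experiments have the same table if and only if the complex measure $k(it)\,dt$ has the same image under $t\mapsto H(it)$ and $t\mapsto\tilde H(it)$.*

**Proof.** By (1) and (2), $\mathbb I_f=\ell(0)-\int\ell\,d\nu$. Since $e^{-|y|}=\int e^{ity}\frac{dt}{\pi(1+t^2)}$, we have $\ell(y)=\int e^{ity}k(it)\,dt$. Applying this to the product experiment gives (3). The last claim holds because polynomials in $\zeta$ and $\bar\zeta$ are dense in the continuous functions on the closed unit disc. ∎

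Call an experiment *degenerate* if $\nu$ is concentrated at $0$. The image measure is then a single atom at $H(0)$, of mass $\ell(0)>0$. For any other experiment $H$ is non-constant and analytic, so the image has no atoms. Each light table therefore determines degenerate experiments, and we exclude them from now on.

### 2.3 The Span

The closed subgroup of $\mathbb R$ generated by the support of $\nu$ is either $h\mathbb Z$ with $h>0$, or $\mathbb R$, in which case we put $h=0$. We call $h$ the *span*.

When $h>0$ the transform has period $2\pi i/h$, and it is natural to periodise $k$:
$$k_h(s):=\sum_{j\in\mathbb Z}k\Big(s+\frac{2\pi ij}h\Big)=\frac h{2\pi}\sum_{n\in\mathbb Z}\ell(nh)\,e^{-nhs}.\tag{4}$$
The second equality follows by computing Fourier coefficients. Put $k_0:=k$ and $K_h(s):=\int_0^sk_h^+$. In all cases $k_h(0)>0$.

## 3. Recovering an Experiment up to its Span

The function $H^+(it)=\int\cos(ty)\,d\nu$ has a maximum at $t=0$, and we would like to read the shape of this peak from the image measure. The difficulty is that infinitely many other peaks may come arbitrarily close to the same height. This already happens on finite sets. Appendix A.1 separates the peaks and proves the following.

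**Lemma 2.** *Suppose two experiments have the same table for a light weight. Then $H(0)=\tilde H(0)$. Let $\psi$ be the unique odd holomorphic function near $0$ with $\psi'(0)>0$ and $H^+=\tilde H^+\circ\psi$. Then, near $0$,*
$$k_h^+=(k_{\tilde h}^+\circ\psi)\,\psi',\qquad\text{equivalently}\qquad K_h=K_{\tilde h}\circ\psi,\tag{5}$$
$$H^-=\pm\tilde H^-\circ\psi,\tag{6}$$
$$H^-k_h^-=\big((\tilde H^-k_{\tilde h}^-)\circ\psi\big)\,\psi'.\tag{7}$$

Note that $\psi$ depends on the two experiments but not on the weight.

**Theorem 3.** *Experiments with the same span and the same table for a light weight are equivalent up to reversal. If the table is a $c$-table with $c\ne\frac12$, they are equivalent.*

**Proof.** Since $K_h$ is injective near $0$, equation (5) gives $\psi(s)=s$. By (6), $H(s)=\tilde H(\pm s)$. If the sign is negative, (7) gives $H^-k_h^-=0$.

For a primitive with $\theta(c)\ne0$, the function $k_h^-$ is not identically zero. This is evident when $h=0$. For $h>0$ it follows from (4), since $\ell(nh)/\ell(-nh)=e^{-2\theta(c)}$ for large $n$. Hence $H^-=0$, and again $H=\tilde H$. ∎

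It remains to decide when the span itself can be recovered.

## 4. How Many Primitives Are Needed

### 4.1 Primitives as Differential Forms

Consider the primitive at $c$, and put
$$\theta:=|\theta(c)|,\qquad\omega_{\theta,h}:=\frac{2\pi}{\sqrt{c(1-c)}}\,k_h^+(s)\,ds.$$
For span zero,
$$\omega_{\theta,0}=\frac{2\cosh\theta s}{1-s^2}\,ds.\tag{8}$$
For $h>0$ write $z:=e^{hs}$ and $r:=e^{-h}$. Substituting
$$\tfrac12\big(e^{-|y+\theta|}+e^{-|y-\theta|}\big)=e^{-|y|}\cosh\theta-\sinh\big((\theta-|y|)_+\big)$$
into (4) gives
$$\omega_{\theta,h}=\cosh\theta\;d\ln\frac{z-r}{1-rz}\;-\sum_{|n|h<\theta}\sinh(\theta-|n|h)\,z^n\,\frac{dz}z.\tag{9}$$
This form is rational in $z$. Its residues at $r$, $1/r$ and $0$ are $\cosh\theta$, $-\cosh\theta$ and $-\sinh\theta$, none of which depends on $h$.

Equation (5) says that $\psi$ pulls $\omega_{\theta,\tilde h}$ back to $\omega_{\theta,h}$. When $\tilde h>0$ we write $\tilde z:=e^{\tilde h\psi(s)}$. Let $\mathcal E$ be the field generated over $\mathbb C$ by the functions $e^{\lambda s}$, $\lambda\in\mathbb R$.

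**Lemma 4.** *If two experiments have the same $c$-table and $h=0<\tilde h$, then no non-constant rational function of $\tilde z$ lies in $\mathcal E$.*

**Proof.** Otherwise $\tilde z$ is algebraic over $\mathcal E$. So is $d\tilde z/ds$, because $\mathcal E$ is closed under differentiation. By (5), (8) and (9), the function $2\cosh(\theta s)/(1-s^2)$ is a rational function of $\tilde z$ times $d\tilde z/ds$. Hence $s$ is algebraic over $\mathcal E$. This contradicts the linear independence of the functions $s^ne^{\lambda s}$. ∎

### 4.2 Two Priors

**Theorem 5.** *Let $c_2\notin\{c_1,1-c_1\}$. Any two experiments with the same $c_1$-table and the same $c_2$-table are equivalent.*

**Proof.** One of the priors differs from $\frac12$, so by Theorem 3 it suffices to show $h=\tilde h$. The numbers $\theta_j=|\theta(c_j)|$ are distinct. Put $R_h:=\omega_{\theta_2,h}/\omega_{\theta_1,h}$. Then $R_0\in\mathcal E$. For $h>0$, $R_h$ is a rational function of $z$. It is not constant, because the residues of (9) at $0$ and $r$ have ratio $-\tanh\theta$.

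The same $\psi$ serves both priors, so $R_h=R_{\tilde h}\circ\psi$. By Lemma 4 it is impossible for exactly one span to vanish.

Suppose both spans are positive. Then $z$ and $\tilde z$ are algebraically dependent, so $\mathbb C(z,\tilde z)$ is the field of meromorphic functions on a compact connected Riemann surface $\mathcal S$. The identities (5) hold between meromorphic forms on $\mathcal S$. By (9),
$$\cosh\theta_2\,\omega_{\theta_1,h}-\cosh\theta_1\,\omega_{\theta_2,h}=\sinh(\theta_2-\theta_1)\,\frac{dz}z+d(\text{a Laurent polynomial in }z),$$
and likewise for $\tilde z$.

Exact forms have no residues, so $z$ and $\tilde z$ have the same order at every point of $\mathcal S$. Their ratio is therefore constant, and it equals 1 at $s=0$. Thus $\omega_{\theta_1,h}$ and $\omega_{\theta_1,\tilde h}$ are the same rational form in $z$. Comparing their poles in $(0,1)$ gives $r=\tilde r$. ∎

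### 4.3 One Prior

On finite sets the transform itself supplies the algebraic relation that the second prior supplied above.

**Theorem 6.** *Two experiments on finite sets with the same $c$-table are equivalent if $c\neq\frac12$, and equivalent up to reversal if $c=\frac12$.*

**Proof.** Again it suffices to show $h=\tilde h$. Now $H^+\in\mathcal E$, and if $h>0$ then $H^+$ is a non-constant Laurent polynomial in $z$, invariant under $z\mapsto1/z$. Since $H^+=\tilde H^+\circ\psi$, Lemma 4 excludes the case of exactly one zero span.

If both spans are positive, form $\mathcal S$ as before. The poles of $H^+$ on $\mathcal S$ are exactly the points where $z\in\{0,\infty\}$. They are also exactly the points where $\tilde z\in\{0,\infty\}$.

If $\theta>0$, the residue of (9) at such a point is $-\sinh\theta\cdot\operatorname{ord}z$. Hence $z$ and $\tilde z$ have the same orders everywhere, and we finish as in Theorem 5.

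If $\theta=0$, integrating (5) gives
$$\frac{z-r}{1-rz}=\frac{\tilde z-\tilde r}{1-\tilde r\tilde z}.$$
At a zero of $z$ this yields $r\in\{\tilde r,1/\tilde r\}$, so $r=\tilde r$. ∎

Without finiteness the conclusion fails at every prior. In particular the hypothesis of Theorem 5 is necessary.

**Theorem 7.** *For every $c\in(0,1)$ there are two inequivalent experiments with the same $c$-table and the same $(1-c)$-table. Both can be chosen symmetric and mutually absolutely continuous.*

For $c=\frac12$ an explicit pair is given in Section 5.2. The other priors are treated in Appendix A.2.

## 5. Variational Divergence

Since $V=4\Delta\underline{\mathbb L}(\frac12,\cdot,\cdot)$, the $V$-table is a multiple of the $\frac12$-table.

### 5.1 Classification

Define the *profile* $\Psi\colon\mathbb R\to\mathbb C$ of an experiment by
$$\Psi(\tau):=H(it),\qquad\tau=\frac{\tan(ht/2)}{\tanh(h/2)},\quad|t|<\pi/h,$$
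with $\tau=t$ when $h=0$. It is real analytic.

**Theorem 8.** *Two experiments have the same $V$-table if and only if $\Psi(\tau)\equiv\tilde\Psi(\tau)$ or $\Psi(\tau)\equiv\tilde\Psi(-\tau)$.*

**Proof.** For $z=e^{iht}$ we have $\frac{z-r}{1-rz}=\frac{1+i\tau}{1-i\tau}$. So for every span, (8) and (9) give
$$k_h(it)\,dt=\frac{d\tau}{2\pi(1+\tau^2)}.$$
By (3),
$$V(P^a\times Q^b,\,Q^a\times P^b)=2-\frac2\pi\int_{\mathbb R}\Psi(\tau)^a\,\Psi(-\tau)^b\,\frac{d\tau}{1+\tau^2}.$$
This proves sufficiency. Conversely, (5) says that $\psi$ is the identity in the coordinate $\tau$. By (6), $\Psi(\tau)=\tilde\Psi(\pm\tau)$ near $0$, and hence everywhere. ∎

### 5.2 Example: Coins and Clocks

Fix $\beta\in(0,1)$. The first experiment is two tosses of a coin whose probability of heads is $\frac{1+\beta}2$ under $P$ and $\frac{1-\beta}2$ under $Q$. Its span satisfies $\tanh(h/2)=\beta$, and
$$H(s)=(1-\beta^2)\cosh^2(hs/2).$$

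The second is a pair of independent exponential times, with rates $(1-\beta,1+\beta)$ under $\tilde P$ and $(1+\beta,1-\beta)$ under $\tilde Q$. Here $\tilde h=0$ and
$$\tilde\nu(dy)=\frac{1-\beta^2}{2\beta}e^{-|y|/\beta}dy,\qquad\tilde H(s)=\frac{1-\beta^2}{1-\beta^2s^2}.$$

Both profiles equal $(1-\beta^2)/(1+\beta^2\tau^2)$. So the experiments have the same AUC and, at the uniform prior, the same Bayes error for every sample size. (This also reflects the classical correspondence between coin tosses and a race of two Poisson processes.) Their Kullback–Leibler divergences, given by $2H'(1)$, are $2\beta h$ and $2\beta\sinh h$. The ratio of these is unbounded.

Such coincidences are not isolated.

**Lemma 9.** *Let $H(s)=Z(e^{hs})$, where $Z(z)=\sum_{|n|\le N}\nu_nz^n$ with $N\geq1$ and all $\nu_n>0$, and suppose $H(\pm1)=1$. Put*
$$\chi_\alpha(z):=\frac{z-\alpha}{1-\alpha z},\qquad e^{-h_\alpha}:=\frac{r+\alpha}{1+\alpha r}.$$
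*For all small $\alpha>0$, $Z(\chi_\alpha(e^{h_\alpha s}))$ is the transform of a mutually absolutely continuous experiment with span $h_\alpha<h$ and the same $V$-table.*

**Proof.** We have $\chi_\alpha=-\alpha+u$, where $u=(1-\alpha^2)z/(1-\alpha z)$ has positive coefficients at all positive powers of $z$. Also $1/\chi_\alpha(z)=\chi_\alpha(1/z)$.

Expand $Z\circ\chi_\alpha$ as a constant plus polynomials in $u(z)$ and in $u(1/z)$. The coefficients of this expansion tend to the $\nu_n$ as $\alpha\to0$. So for small $\alpha$ all Laurent coefficients of $Z\circ\chi_\alpha$ on $\alpha<|z|<1/\alpha$ are positive.

Since $\chi_\alpha(e^{\pm h_\alpha})=e^{\pm h}$, the new transform equals 1 at $s=\pm1$. Finally $\chi_r\circ\chi_\alpha=\chi_{\exp(-h_\alpha)}$, so the profile is unchanged. ∎

### 5.3 The Divergences Determined by the Table

**Theorem 10.** *An $f$-divergence takes equal values on all experiments with equal $V$-tables if and only if it is $\lambda_1V+\lambda_2\mathrm{Hel}^2$ for some $\lambda_1,\lambda_2\ge0$.*

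**Proof.** The divergence $V$ is an entry of the table, and $\mathrm{Hel}^2=2-2H(0)$ is determined by Lemma 2.

Conversely, reversal preserves the $V$-table, so $\mathbb I_f$ must be symmetric. Replace $f(t)$ by $\frac12(f(t)+tf(1/t))$. Then $f\ge0$, the function $\phi(y):=e^{-y}f(e^{2y})$ is even, and $\mathbb I_f=\int\phi\,d\nu$ for mutually absolutely continuous experiments.

The example of Section 5.2 gives
$$\phi(h)=\frac2\beta\int_0^\infty\phi(y)e^{-y/\beta}dy,\qquad\beta=\tanh(h/2),\quad h>0.$$
The integral is thus finite for all $\beta<1$, and $\phi$ is smooth on $(0,\infty)$. Since $e^y\phi(y)$ is non-decreasing there, taking $\beta=\frac12$ shows $\phi(y)=O(e^{2y})$.

Now apply Lemma 9 with $\nu_{-n}=\nu_n$. We have $h_\alpha=h-2\alpha\sinh h+O(\alpha^2)$. Uniformly on $e^{-3h}\le|z|\le e^{3h}$, for $|n|\le N$,
$$\chi_\alpha(z)^n=z^n+\alpha n(z^{n+1}-z^{n-1})+O(\alpha^2).$$
The remainder has $j$th Laurent coefficient $O(\alpha^2e^{-3h|j|})$, so it contributes $O(\alpha^2)$ to $\mathbb I_f$. As $\mathbb I_f$ is constant in $\alpha$,
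$$\sum_{n=1}^Nn\nu_n\big[\phi(nh+h)-\phi(nh-h)-2\sinh h\;\phi'(nh)\big]=0.$$

The masses $\nu_1,\dots,\nu_N$ may be any sufficiently small positive numbers, with $\nu_0$ fixed by normalisation. Hence every bracket vanishes, for all $h>0$ and $n\geq 1$.

Setting $h=y/n$ and letting $n\to\infty$, the terms of order $h^3$ give $\phi'''(y)=\phi'(y)$ for $y>0$. As $\phi$ is even and $\phi(0)=0$,
$$\phi(y)=2\lambda_1\sinh|y|+2\lambda_2(\cosh y-1).$$
That is, $f(t)=\lambda_1|t-1|+\lambda_2(\sqrt t-1)^2$. Convexity gives $\lambda_1,\lambda_2\ge0$. ∎

## 6. Jensen–Shannon Divergence

Jensen–Shannon divergence is the mutual information between a uniform label and the observation. Its weight is $\gamma(dc)=\frac{dc}{2c(1-c)}=d\theta(c)$, which is light for every $\epsilon<1$. Since $\sqrt{c(1-c)}=1/(2\cosh\theta(c))$,
$$k(s)=\frac1{2(1-s^2)\cos(\pi s/2)}.\tag{10}$$
Although each primitive in this mixture can miss the span, the mixture cannot.

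**Theorem 11.** *Any two experiments with the same Jensen–Shannon table are equivalent up to reversal.*

The reversal is unavoidable because the divergence is symmetric. The proof, in Appendix A.3, writes $H^+$ as a bounded function of $K_h$ on a half-strip. Two different spans would give two continuations of this function which together force it to be constant.

## 7. Repeated Observations Alone

The mixed products cannot be discarded altogether. Given finitely many priors $c_j$, let $\nu$ be supported in $y\le-\max_j|\theta(c_j)|$. Then (2) gives $\underline{\mathbb L}(c_j,P^n,Q^n)=c_jH(1)^n$ for $n\ge1$, which reveals only one number. For a broad class of experiments, however, they are unnecessary.

**Theorem 12.** *Among mutually absolutely continuous experiments for which $\nu$ has a non-zero component with a Lebesgue density, the sequences $(\underline{\mathbb L}(c,P^n,Q^n))_{n\ge1}$ at any two distinct priors determine the experiment.*

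**Proof.** The transform is strictly convex on $[-1,1]$ with $H(\pm1)=1$, so it has a minimum $C$ at an interior point $s_0$. Shifting the contour in (3),
$$\underline{\mathbb L}(c,P^n,Q^n)=\int H(s_0+it)^n\,k(s_0+it)\,dt.$$
By the assumption on $\nu$ and the Riemann–Lebesgue lemma, $\sup_{|t|\ge\delta}|H(s_0+it)|<C$ for every $\delta>0$.

Define the local coordinate $s(v)$ by $H(s(v))=Ce^{v^2}$, $s(0)=s_0$ and $s'(0)>0$. Write $k(s(v))s'(v)=\sum_j b_jv^j$, where $b_0>0$. The saddle point method gives the asymptotic expansion
$$\underline{\mathbb L}(c,P^n,Q^n)\sim C^n\sum_{j\ge0}(-1)^j\,\Gamma(j+\tfrac12)\,b_{2j}\,n^{-j-1/2}.$$
The sequence therefore determines $C$, all the $b_{2j}$, and so $\int_{s(-v)}^{s(v)}k$ for small $v>0$.

The functions $k$ for the two priors are positive on $(-1,1)$ and have a strictly monotone ratio. An interval is determined by its two integrals. Indeed, distinct intervals with equal first integrals are not nested, so one set difference lies to the left of the other, and their second integrals differ. Hence $s(\pm v)$ is determined, and with it $H$. ∎

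## 8. Conclusions

A continuum of primitives is needed to describe an experiment from one observation, but two suffice once products are allowed. The table below summarises what each kind of data determines.

| Given | What is determined |
|---|---|
| $c_1$- and $c_2$-tables, $c_2\notin\{c_1,1-c_1\}$ | the experiment |
| $c$-table, $c\ne\frac12$ | the experiment given its span, which can be needed |
| $V$-table | exactly the profile, up to reflection |
| $c$-table, among experiments on finite sets | the experiment (up to reversal if $c=\frac12$) |
| Jensen–Shannon table | the experiment up to reversal |

These results concern exact values, and we have not studied stability. We also leave open whether Theorem 6 holds for mutually absolutely continuous pairs using repeated observations alone, and which other weights share the property in Theorem 11.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

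We first show that square-root singularities at different heights cannot cancel, even when the heights are dense.

**Lemma 13.** *Let $x_j$ be countably many distinct points of $(B-\delta,B]$. Let $G_j$ be odd holomorphic functions on $|v|<\rho$, where $\rho^2>\delta$ and $\sum_j\sup|G_j|<\infty$. If*
$$\sum_jG_j\big(\sqrt{(x_j-x)_+}\big)=0\qquad\text{for all }x>B-\delta,$$
*then every $G_j$ vanishes identically.*

**Proof.** Call the summands $\Phi_j(x)$. By Cauchy's estimates, $|\Phi_j(x)-\Phi_j(x')|\le C_j|x-x'|^{1/2}$ with $\sum C_j<\infty$. For $j\ne l$ the function $\Phi_j$ is smooth near $x_l$. Dominated convergence gives
$$0=\lim_{\eta\downarrow0}\eta^{-1/2}\sum_j\big(\Phi_j(x_l-\eta)-\Phi_j(x_l)\big)=G_l'(0).$$

Consequently each $\hat G_j(v):=G_j'(v)/(2v)$ is odd and holomorphic, and their suprema are summable on any smaller disc. Moreover $\Phi_j$ is continuously differentiable, with $\Phi_j'(x)=-\hat G_j(\sqrt{(x_j-x)_+})$. Differentiating termwise shows that the $\hat G_j$ satisfy the hypotheses with a slightly smaller $\rho$. By induction all Taylor coefficients of every $G_j$ vanish. ∎

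**Proof of Lemma 2.** Put $\xi(t):=H^+(it)=\operatorname{Re}H(it)$ and $B:=H(0)$. We may assume $B\ge\tilde H(0)$.

*High peaks resemble the central one.* Extend $\xi$ holomorphically. For real $t$ and complex $|u|\le\frac12$, the Cauchy–Schwarz inequality and $\int\cosh^2(y/2)\,d\nu\le1$ give
$$|\xi(t+u)-\xi(u)|\le\int|e^{ity}-1|\cosh(y/2)\,d\nu\le\sqrt{2(B-\xi(t))}.\tag{11}$$
We have $\xi''(0)<0$. By (11) and Cauchy's estimates there is $\rho_0>0$ such that, for all small $\delta$, $\xi''\le\xi''(0)/2$ within distance $\rho_0$ of the set $\{\xi>B-\delta\}$. Each component of that set is therefore a bounded interval with exactly one local maximum $t_j$, and the $t_j$ are $\rho_0$-separated. Put $x_j:=\xi(t_j)$.

Again by (11), as $\delta\to0$ the functions
$$v_j(u):=u\sqrt{(x_j-\xi(t_j+u))/u^2}$$
approach the one belonging to the peak at $0$, uniformly in $j$ on a fixed disc. By Rouché's theorem they have holomorphic inverses $u_j$ on a disc $|v|<\rho$, with $u_j(0)=0$ and $|u_j|<\epsilon/2$. The radius $\rho$ is independent of $j$ and of small $\delta$. Choose $\rho$ and $\delta<\rho^2$ to work for both experiments.

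*Decomposition into peaks.* For $n\in\{0,1,2\}$ let $g:=(H^-)^nk$. For $x>B-\delta$,
$$\int_{\xi(t)>x}g(it)\,dt=\sum_jG_j\big(\sqrt{(x_j-x)_+}\big),\qquad G_j(v):=\int_{u_j(-v)}^{u_j(v)}g\big(i(t_j+u)\big)\,du.$$
Each $G_j$ is odd and holomorphic. It is bounded by $C/(1+t_j^2)$, and these bounds are summable.

Since $H^-(it)=i\operatorname{Im}H(it)$, Lemma 1 shows that the left side is the same for both experiments. Subtract the two expansions, group the terms by height and apply Lemma 13. It follows that the total contribution of each height is the same for both experiments.

*The top height.* The peaks of height $B$ are the points of $(2\pi/h)\mathbb Z$, or only $0$ if $h=0$. They are periods of $t\mapsto H(it)$, so they share one odd inverse $u(v)$. Their total contribution is
$$\int_{-u(v)}^{u(v)}\big((H^-)^nk_h\big)(iu)\,du.\tag{12}$$
For $n=0$ this is not identically zero, because $k_h(0)>0$. So the second experiment also has a peak of height $B$, and $\tilde H(0)=B$.

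The function $\psi$ satisfies $\psi(iu(v))=i\tilde u(v)$. Equate (12) with its counterpart and differentiate in $v$, noting that only the even part of the integrand contributes. The case $n=0$ is (5), and $n=1$ is (7). Dividing the case $n=2$ by (5) gives $(H^-)^2=(\tilde H^-\circ\psi)^2$, which is (6). ∎

### A.2 Proof of Theorem 7

Fix $\theta=|\theta(c)|>0$ and write $\omega_h:=\omega_{\theta,h}$. We use a principle familiar from translation surfaces: nearby meromorphic forms with the same periods, including the integrals between their zeros, differ by a change of variable. The instance we need is proved directly.

*Two spans with matching periods.* On the circle $z=e^{i\varphi}$ write $\omega_h=i\kappa_h(\varphi)\,d\varphi$. By (9), $\kappa_h$ is real, even and continuous in $h$, and
$$\int_{-\pi}^{\pi}\kappa_h=2\pi e^{-\theta},\qquad\kappa_\theta(\varphi)=\frac{\sinh\theta\,\cos\varphi}{\cosh\theta-\cos\varphi}.$$
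The measure $\kappa_h\,d\varphi$ is the image of $2\cos(\theta t)\,dt/(1+t^2)$ under $t\mapsto ht\bmod2\pi$. Hence
$$N(h):=\int_{-\pi}^\pi|\kappa_h|\le\int_{\mathbb R}\frac{2|\cos\theta t|}{1+t^2}\,dt,$$
with equality at $h=\theta$. A continuous function is not injective near an interior maximum. So there are $h\ne\tilde h$, arbitrarily close to $\theta$, with $N(h)=N(\tilde h)$. All limits below are taken as such pairs tend to $\theta$.

Let $\mathcal A:=\{e^{-3\theta}\le|z|\le e^{3\theta}\}$. In a neighbourhood of $\mathcal A$, the poles of $\omega_h$ are $r^{\pm1}$. By Hurwitz's theorem its only zeros there are two simple ones near $\pm i$. These lie on the unit circle because $\kappa_h$ changes sign.

Let $U_h(z):=\int_1^z\omega_h$. Integrating along the circle, the values of $U_h$ at the two zeros are $\pm i(N(h)+2\pi e^{-\theta})/4$. They agree with the corresponding values of $U_{\tilde h}$.

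*The change of variable.* Remove small fixed discs about $\pm i$ and $e^{\pm\theta}$ from a neighbourhood of $\mathcal A$. On what remains, define $\chi(z)$ as the unique solution near $z$ of
$$\int_z^{\chi(z)}\omega_{\tilde h}=\int_1^z(\omega_h-\omega_{\tilde h}).\tag{13}$$
The right side is single-valued because the residues agree, and it tends uniformly to zero. Since $\omega_{\tilde h}/dz$ is bounded away from zero there, the solution exists and is holomorphic.

On slightly larger discs put $\chi:=\zeta_{\tilde h}^{-1}\circ\zeta_h$, where:

- near the pole $r^{\pm1}$, $\zeta_h:=\exp(\pm U_h/\cosh\theta)$;
- near a zero $z_h$, $\zeta_h:=\sqrt{U_h-U_h(z_h)}$.

These are univalent local coordinates, with branches chosen continuously in $h$. On the overlaps this $\chi$ is near the identity and solves (13), because the residues and the values at the zeros agree. The definitions are therefore consistent.

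We obtain a holomorphic $\chi$ near $\mathcal A$ that tends uniformly to the identity, pulls $\omega_{\tilde h}$ back to $\omega_h$, and satisfies $\chi(r)=\tilde r$. By uniqueness in (13) it commutes with $z\mapsto\bar z$ and $z\mapsto1/z$. It thus restricts to an orientation-preserving diffeomorphism of the unit circle.

*The experiments.* Put $\lambda:=e^{-2\theta}$ and
$$\Pi_\lambda(z):=\frac{1-\lambda^2}{(1-\lambda z)(1-\lambda/z)},\qquad Z:=\Pi_\lambda\circ\chi.$$
On the unit circle $\Pi_\lambda$ has Laurent coefficients $\lambda^{|n|}$. The only poles of $Z$ in $\mathcal A$ are simple ones at $\mu^{\pm1}$, where $\mu=\chi^{-1}(\lambda)$ is real and tends to $\lambda$.

For a real constant $C\to1$, the function $Z-C\Pi_\mu$ is holomorphic on $\mathcal A$ and tends to zero on its boundary. The Laurent coefficients of $Z$ on the unit circle are therefore
$$C\mu^{|n|}+o(1)\,e^{-3\theta|n|},$$
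uniformly in $n$. They are real, symmetric in $n$, and all positive once $h,\tilde h$ are close enough to $\theta$.

Since $Z(r)=\Pi_\lambda(\tilde r)$, the functions
$$H(s):=Z(e^{hs})/Z(r),\qquad\tilde H(s):=\Pi_\lambda(e^{\tilde hs})/Z(r)$$
are transforms of symmetric, mutually absolutely continuous experiments. Their spans differ, so they are inequivalent. At either prior $c$ or $1-c$, the Bayes error of the $(a,b)$ product of the first is
$$\frac{\sqrt{c(1-c)}}{2\pi i}\oint_{|z|=1}\big(Z/Z(r)\big)^{a+b}\,\omega_h.$$
The substitution $\chi$ turns this into the corresponding integral for the second. ∎

### A.3 Proof of Theorem 11

By Theorem 3 it suffices to exclude $h<\tilde h$. Put
$$T:=\pi/h\in(0,\infty],\qquad D_h:=\{\sigma+it:\ 0<\sigma<1,\ 0<t<T\},\qquad A:=\int_0^\infty k(it)\,dt.$$

*Step 1: signs.* For $0<\sigma<1$ and $t>0$, both $1-s^2$ and $\cos(\pi s/2)$ lie in the open fourth quadrant. So $\operatorname{Im}k(s)>0$ by (10). On the line $\sigma=1$,
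$$k(1+it)=\frac{-2+it}{2t(4+t^2)\sinh(\pi t/2)}.$$
The real part is negative for all $t\neq0$. The imaginary part is odd, and is positive and decreasing for $t>0$.

For $h>0$, pair the terms of (4) at ordinates $t+2jT$ and $t-2(j+1)T$, $j\ge0$. For all $h\geq0$ we obtain
$$\operatorname{Re}k_h(1+it)<0<\operatorname{Im}k_h(1+it),\qquad0<t<T.\tag{14}$$

*Step 2: $K_h$ is injective on $D_h$.* We claim $\operatorname{Im}k_h>0$ on $D_h$. For $h=0$ this is Step 1. For $h>0$, the function $k_h$ is real on the bottom, left and top sides, and (14) covers the right side. At the corner $s=1$ we have $\operatorname{Im}k_h\ge\operatorname{Im}(k_h-k)\to0$. The claim follows from the minimum principle.

As $D_h$ is convex, every difference quotient of $K_h$ is an average of $k_h$ and is therefore non-zero. (This is the Noshiro–Warschawski argument.)

*Step 3: the image of $D_h$.* For $h>0$ put $x_*(h):=\max_{0\le\sigma\le1}\operatorname{Re}K_h(\sigma+iT)$, and put $x_*(0):=0$. The boundary values of $K_h$ are as follows.

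- On the bottom side $k_h>0$, by (4) or (10), and $K_h$ maps this side onto $[0,\infty)$. Also $K_h\to\infty$ as $s\to1$.
- On the left side $k_h>0$, and $K_h$ runs from $0$ to $iA$.
- On the top side $\operatorname{Im}K_h=A$ and $\operatorname{Re}K_h\le x_*(h)$. When $h=0$, $K_0\to iA$ as $t\to\infty$, uniformly in $\sigma$.
- On the right side $\operatorname{Im}K_h>A$, since by (14) it decreases to $A$ as $t\uparrow T$.

Let
$$\Sigma:=\{x+iv:\ x>0,\ 0<v<A\},\qquad L_h:=\{x+iA:\ x>x_*(h)\}.$$
The connected set $\Sigma\cup L_h$ avoids all these boundary values, and it meets the open set $K_h(D_h)$ near $0$. Hence $\Sigma\cup L_h\subset K_h(D_h)$.

*Step 4: $x_*$ is strictly increasing.* Integrating (4) along the top side gives
$$\operatorname{Re}K_h(\sigma+iT)=2\sum_{j\ge0}\operatorname{Re}K_0\big(\sigma+(2j+1)iT\big).$$
For $0<\sigma\le1$, the function $t\mapsto\operatorname{Re}K_0(\sigma+it)$ has derivative $-\operatorname{Im}k<0$ and tends to $0$. Every term is therefore positive and strictly increasing in $h$. So $x_*(h)<x_*(\tilde h)$.

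*Step 5: the contradiction.* The functions
$$F:=H^+\circ K_h^{-1},\qquad\tilde F:=\tilde H^+\circ K_{\tilde h}^{-1}$$
are bounded and holomorphic on $K_h(D_h)$ and $K_{\tilde h}(D_{\tilde h})$ respectively. By Lemma 2 they agree on $\Sigma$ near $0$, hence on all of $\Sigma$. Since $H^+$ is real on both axes, $\operatorname{Im}F\to0$ on the open bottom and left edges of $\Sigma$.

Let $0<x<x_*(\tilde h)$, and let $s$ be the first point along the top side of $D_{\tilde h}$ with $K_{\tilde h}(s)=x+iA$. Then $0<\operatorname{Re}s<1$, and $k_{\tilde h}(s)>0$ for all but finitely many $x$. For such $x$, the local inverse of $K_{\tilde h}$ takes points just below $x+iA$ into $D_{\tilde h}$. Also $\tilde H^+(s)$ is real, because $\operatorname{Im}s=\pi/\tilde h$. Thus $\operatorname{Im}F\to0$ at $x+iA$.

By Step 3, $F$ is holomorphic along the whole ray $L_h$. By Step 4 and the previous paragraph it is real on a subinterval of that ray, and therefore on all of it.

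So the bounded harmonic function $\operatorname{Im}F$ has boundary value zero on $\partial\Sigma$, apart from finitely many points. By Lindelöf's maximum principle it vanishes. Then $F$, and hence $H^+$, is constant. This contradicts non-degeneracy. ∎
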